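\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Db}{\overline{D}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\title{Discrepancy Determines the Rate of Federated Learning\\ with Arbitrary Client Participation}
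\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-convex federated learning with arbitrary client participation, the bound of Wang and Ji contains a term proportional to $P/T$, where $T$ is the number of rounds and $P$ is the length of a window over which participation is nearly balanced. We show that $P$ can be replaced by the \emph{discrepancy} of the pattern, the imbalance that accumulates in $P$ rounds, up to at most a squared logarithm. The new bound needs no further assumption and is never worse than theirs by more than a constant. It is attained with stateless clients and a server that sees only weighted sums. When the discrepancy grows as $P^h$ with $0<h<1$, the error due to participation improves from $T^{-(2-2h)/(3-2h)}$ to $T^{-(2-2h)/(2-h)}$. When it is bounded, the error improves from $T^{-2/3}$ to $T^{-1}\log^2T$, with no periodicity required. We also prove a lower bound for all randomized first-order algorithms, including those with client memory. It shows that the participation terms are optimal up to a constant for polynomially growing discrepancy, and up to $\log^2T$ in general.
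\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{mcmahan}, a server and $N$ clients look for a stationary point of
\begin{equation}
\textstyle f(\x):=\frac1N\sum_{n=1}^N F_n(\x),\qquad \x\in\R^m .
\end{equation}
Training lasts $T$ rounds. In round $t$, client $n$ has a weight $q_t^n\ge0$, which is zero if the client is absent. A client that is present computes $I$ stochastic gradients of its own objective $F_n$. As in \cite{wangji}, the weights satisfy $\sum_nq_t^n=1$ and $\sum_n(q_t^n)^2\le\rho^2$. We write $\cF$ for a positive upper bound on $f(\x_0)-\inf f$, $L$ for the smoothness constant, and $\sigma^2$ for the gradient noise.

\textbf{Partial Participation.} The server often has no control over the weights, which may be deterministic, non-stationary, or correlated over long times. Wang and Ji \cite{wangji} handled all these cases with one theorem, for a variant of FedAvg that amplifies its update every $P$ rounds. With the best learning rates, their Theorem~3.1 bounds the expected squared gradient norm by
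\begin{equation}\label{eq:old}
\cO\bigg(\sigma\rho\sqrt{\frac{L\cF}{IT}}+\frac{L\cF P}{T}+\delta^2(P)\bigg),
\end{equation}
where $\delta(P)$ is the bias of a gradient averaged over $P$ rounds. A small bias needs a long window, and each descent step is charged for the whole window.

\textbf{Open Problem.} Faster rates are known for independent, Markovian, and periodic participation, and when no client stays away for long. Each of these results uses the structure of its own case. For general patterns we know of no improvement on the trade-off in \eqref{eq:old}. This leaves two questions:\\
\textit{1. Can the trade-off be improved for all patterns at once?}\\
\textit{2. Which property of a pattern determines the best possible rate?}

\begin{table}[t]
\caption{Error due to participation. The terms $\sigma\rho\sqrt{L\cF/(IT)}+L\cF/T$ are omitted. Below the first row, $L,H,\cF,d$ are treated as constants and $T$ is large.}
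\label{tab:main}
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\toprule
Participation & $D(p)$ & Bound \eqref{eq:old} & Other work & This paper\\
\midrule
Any & any & $\frac{L\cF P}{T}+\delta^2(P)$ & & $\frac{H\cF\Db(P)}{T}+\delta^2(P)$\\
Balanced counts & $\tau$ & $(\tau/T)^{2/3}$ & $N\tau/T$, with memory \cite{fedsum} & $\tau\log^2T/T$\\
Power law & $p^h$ & $T^{-\frac{2-2h}{3-2h}}$ & & $T^{-\frac{2-2h}{2-h}}$\\
Long memory & $p^{1-\alpha/2}$ & $T^{-\frac{\alpha}{1+\alpha}}$ & & $T^{-\frac{2\alpha}{2+\alpha}}$\\
Markov & $\sqrt{\tau p}$ & $(\tau/T)^{1/2}$ & $\tilde\cO(T^{-2/3})$, see \cite{peng} & $(\tau/T)^{2/3}$\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.95\linewidth}{\footnotesize Here $0<h,\alpha<1$, and $d$ bounds the gradient divergence. The third column evaluates \eqref{eq:old} with $\delta(P)=dD(P)/P$ and the best $P$. For random patterns this is generous, since the estimates of $\delta(P)$ in \cite{wangji} carry factors of $N$.}
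\end{table}

\textbf{Our Contributions.} The answer to both questions is the discrepancy $D(p)$, the size of the sum of $q_t^n-1/N$ over $p$ consecutive rounds (Definition~\ref{def:D}). Let $H\le2L$ be the smoothness constant of the differences $F_n-f$, and define the \emph{effective window}
\begin{equation}\label{eq:Dbar}
\Db(P):=\bigg(\sum_{i\ge0:\ 2^i<P}\sqrt{D(2^i)}\bigg)^2 .
\end{equation}
\begin{itemize}
\item We prove \eqref{eq:old} with $L\cF P/T$ replaced by $(L+H\Db(P))\cF/T$ (Corollary~\ref{cor:main}). One can always arrange $\Db(P)\le24P$, and $\Db(P)$ is polynomially smaller than $P$ in every example of Table~\ref{tab:main}. The bound has no explicit dependence on $N$.
\item We prove a lower bound for every discrepancy profile (Theorem~\ref{thm:lower}). It holds even with exact gradients, known client identities, a known schedule, and unrestricted memory and communication.
\item We apply the bound to aperiodic deterministic schedules and to processes with long memory. To our knowledge, the first four rates in Table~\ref{tab:main} are new.
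\end{itemize}

\textbf{Related Work.} Three lines of work come closest.

The first analyzes SGD or FedAvg through averaged gradient errors \cite{lu,koloskova,lilyuliu,wangji}. The general bounds of \cite{lu,wangji} have the exponent in the third column of Table~\ref{tab:main}. For the best-balanced orders, these analyses give $T^{-2/3}$.

The second stores information about individual clients. Amplified SCAFFOLD \cite{crawshaw} needs every window of $P$ rounds to be unbiased given the past. It pays $L\cF P/(p_{\rm s}T)$, where $p_{\rm s}$ is the probability that a client appears in a window. FedSUM \cite{fedsum} allows any sequence and pays $L\cF\tau_{\max}/T$, where $\tau_{\max}$ is the longest absence of any client. Neither needs bounded gradient divergence, but both costs grow with $N$ when cohorts have a fixed size. FedSWE \cite{xiang} treats non-stationary availability that is independent across clients and rounds.

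The third uses variance reduction. The rate $T^{-2/3}$ is known for independent client sampling \cite{mime,patel}, and for Markovian sampling (see \cite{peng} and the work discussed there). We recover that exponent as the case $h=1/2$ and do not claim it as new. Appendix~\ref{app:related} credits the techniques that we borrow.

\section{Nested Window Averaging}

The algorithm estimates $\nabla f$ at a new point by correcting an estimate at an earlier point. If the two points are at distance $r$, the clients' gradient differences deviate from their mean by at most $Hr$. A short window is therefore enough for a short move, even when that window is badly unbalanced.

Under arbitrary participation, the errors of successive corrections need not cancel. We therefore arrange the corrections in a binary tree, so that each estimate contains at most one correction at each scale. The steps are normalized, which fixes the scales in advance.

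Let $\bar\g_t^n(\x)$ be the mean of $I':=\max\{1,\lfloor I/2\rfloor\}$ fresh stochastic gradients of $F_n$ at $\x$, computed in round $t$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Nested window averaging}

\textbf{Input:} $\x_0$; step length $\lambda>0$; depth $J\ge0$; window lengths $b_0,\dots,b_J$; cycle length $C$ with $b_J+\sum_{j<J}2^{J-1-j}b_j\le C\le T$. Set $K:=2^J\lfloor T/C\rfloor$.

\textbf{For} $k=0,\dots,K-1$:
\begin{enumerate}
\item If $2^J$ divides $k$, wait until round $kC/2^J$. Use the next $b_J$ rounds to form
\[\textstyle \bv_k:=\frac1{b_J}\sum_t\sum_nq_t^n\,\bar\g_t^n(\x_k).\]
\item Otherwise, let $2^j$ be the largest power of two dividing $k$, and let $k':=k-2^j$. Use the next $b_j$ rounds to form
\[\textstyle \bv_k:=\bv_{k'}+\frac1{b_j}\sum_t\sum_nq_t^n\big[\bar\g_t^n(\x_k)-\bar\g_t^n(\x_{k'})\big].\]
\item Set $\x_{k+1}:=\x_k-\lambda\bv_k/\norm{\bv_k}$, or $\x_{k+1}:=\x_k$ if $\bv_k=0$.
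\end{enumerate}
\textbf{Output:} draw $k_1,k_2$ independently and uniformly from $\{0,\dots,K-1\}$. Return $\hat\x:=\x_{\hat k}$, where $\hat k\in\{k_1,k_2\}$ has the smaller $\norm{\bv_{\hat k}}$.
}}
\medskip

We say that a step has \emph{level} $J$ in the first case and level $j$ in the second. A cycle of $2^J$ steps contains one step of level $J$ and $2^{J-1-j}$ steps of level $j<J$, so it fits in $C$ rounds.

In a round, a client receives at most two models and returns one vector. It computes at most $\max\{I,2\}$ stochastic gradients and stores nothing. The server receives only the weighted sum and keeps $\cO(J+1)$ vectors.

\section{Convergence Analysis and Main Result}

Write $\bq_t:=(q_t^n)_{n=1}^N$ and $\cQ:=(\bq_t)_{t\ge0}$. The sequence $\cQ$ may be deterministic or random. Our assumptions are those of \cite{wangji}.

\begin{assumption}[Lipschitz gradient]\label{as:L}
Every $\nabla F_n$ is $L$-Lipschitz. We let $H\le2L$ be a common Lipschitz constant of the maps $\nabla F_n-\nabla f$.
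\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
A stochastic gradient of $F_n$ at $\x$ has mean $\nabla F_n(\x)$ and variance at most $\sigma^2$. Its random seed is independent of $\cQ$ and of all other seeds.
\end{assumption}

\begin{assumption}[Gradient divergence]\label{as:d}
For some $d\in(0,\infty]$, we have $\norm{\nabla F_n(\x)-\nabla f(\x)}\le d$ for all $n$ and $\x$.
\end{assumption}

Theorem~\ref{thm:main} and Corollary~\ref{cor:main} allow $d=\infty$. The other results take $d$ finite. No smoothness of the individual stochastic gradients is assumed.

A random variable is \emph{predictable at round $t$} if it is a function of $\bq_0,\dots,\bq_{t-1}$ and of randomness independent of $\cQ$. The imbalance of client $n$ over $p$ rounds is
\[
\textstyle Z_{t,p}^n:=\sum_{s=t}^{t+p-1}\big(q_s^n-\frac1N\big).
\]

\begin{definition}[Discrepancy and window bias]\label{def:D}
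A nondecreasing function $D\ge0$ on the positive integers is a \emph{discrepancy bound} if
\begin{equation}\label{eq:D}
\textstyle\E\big\Vert\sum_nZ_{t,p}^n\z_n\big\Vert^2\le D^2(p)
\end{equation}
for all $t,p$ and all vectors $\z_1,\dots,\z_N$ of norm at most one that are predictable at round $t$. A number $\delta(P)\ge0$ is a \emph{bias bound} if
\begin{equation}\label{eq:delta}
\textstyle\E\big\Vert\frac1P\sum_{s=t}^{t+P-1}\sum_nq_s^n\big(\nabla F_n(\x)-\nabla f(\x)\big)\big\Vert^2\le\delta^2(P)
\end{equation}
for every multiple $t$ of $P$ and every $\x$ that is predictable at round $t$.
\end{definition}

Condition \eqref{eq:delta} is implied by the condition on $\tilde\delta^2(P)$ in \cite[Assumption~3$'$]{wangji}. Condition \eqref{eq:D} restricts nothing, because $\sum_n|Z_{t,p}^n|\le2p$ makes $D(p)=2p$ valid for every pattern. Since $\sum_n(\nabla F_n-\nabla f)=0$, the double sum in \eqref{eq:delta} equals $\sum_nZ_{t,P}^n(\nabla F_n(\x)-\nabla f(\x))$. Hence one may always take
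\begin{equation}\label{eq:deltaD}
\delta(P)=d\,D(P)/P .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:L}--\ref{as:d} hold, and let $b_J$ and $C$ be multiples of $P$. The output of Algorithm~1 satisfies
\[
\big(\E\norm{\nabla f(\hat\x)}^2\big)^{1/2}\le\frac{2\cF}{\lambda K}+L\lambda+3\mathcal E,
\]
where
\[
\mathcal E:=\delta(P)+\sum_{j=0}^{J-1}\min\{H\lambda2^j,2d\}\frac{D(b_j)}{b_j}+\sum_{j=0}^{J}\sigma\rho\sqrt{\frac{6}{Ib_j}} .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The two points in a correction of level $j$ are within distance $\lambda2^j$ on every sample path, so \eqref{eq:D} applies to their gradient differences. Each estimate uses each level at most once. The triangle inequality then bounds its root mean square error by $\mathcal E$, with no independence between windows. Normalized descent controls the average of $\norm{\bv_k}$, and choosing the better of two random indices turns this into a second-moment bound. Appendix~\ref{app:proofs} contains the complete proof.
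\end{proof}

Giving level $j$ a share of the rounds proportional to the square root of its discrepancy yields our main bound.

\begin{corollary}[Main bound]\label{cor:main}
Let Assumptions~\ref{as:L}--\ref{as:d} hold and let $1\le P\le T/16$. With the parameters in Appendix~\ref{app:cor},
\begin{equation}\label{eq:new}
\E\norm{\nabla f(\hat\x)}^2\le\cO\bigg(\sigma\rho\sqrt{\frac{L\cF}{IT}}+\frac{L\cF}{T}+\frac{H\cF\,\Db(P)}{T}+\delta^2(P)\bigg).
\end{equation}
The hidden constant is universal.
\end{corollary}

\begin{corollary}[Power-law discrepancy]\label{cor:power}
Let $T\ge16$, $H>0$, and $D(p)=\kappa p^h$. For a suitable $P$, the last two terms of \eqref{eq:new} are
\begin{align*}
&\cO\bigg(\Big(\kappa\,d^h\Big(\frac{H\cF}{T}\Big)^{1-h}\Big)^{\frac{2}{2-h}}+\frac{d^2\kappa^2}{T^{2-2h}}\bigg)&&\text{if }0<h<1,\\
&\cO\bigg(\frac{\kappa H\cF\log^2T}{T}+\frac{d^2\kappa^2}{T^2}\bigg)&&\text{if }h=0.
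\end{align*}
The hidden constant depends only on $h$.
\end{corollary}

\section{Interpreting and Applying the Bound}

\subsection{Discussion on $\Db(P)$: Comparison with the Window Length}

The minimum of two discrepancy bounds is again one, so we may assume $D(p)\le2p$. Summing \eqref{eq:Dbar} gives
\begin{equation}\label{eq:Dbarbounds}
\Db(P)\le24P,\qquad\Db(P)\le\lceil\log_2P\rceil^2D(P).
\end{equation}
We say that $D$ \emph{grows polynomially} if $D(2p)\ge2^hD(p)$ for some $h>0$ and all $p$. In that case the sum is dominated by a geometric series, and $\Db(P)\le(1-2^{-h/2})^{-2}D(P)$.

The bound in \cite[Theorem~3.1]{wangji} has learning rates $\gamma,\eta$ with $\gamma\eta\le1/(2LIP)$. It contains the terms
\[
\frac{\cF}{\gamma\eta IT}+\gamma\eta L\rho^2\sigma^2+\tilde\delta^2(P).
\]
For every admissible $\gamma,\eta$, these terms are at least of the order displayed in \eqref{eq:old}. Since $H\Db(P)\le48LP$, the bound \eqref{eq:new} is never larger, up to a universal constant. For $P>T/16$, the bound \eqref{eq:old} is no better than $\norm{\nabla f(\x_0)}^2\le2L\cF$.

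\subsection{Discussion on $D(p)$: Participation Patterns}

The memory of a random pattern can be measured by
\[
\psi(k):=\sup_t\,\E\norm{\E[\bq_{t+k}\mid\bq_0,\dots,\bq_{t-1}]-\tfrac1N\mathbf 1}_1,\qquad k\ge0 .
\]

\begin{proposition}\label{prop:patterns}
Each of the following is a discrepancy bound.
\begin{enumerate}
\item[(a)] $D(p)=\tau$, if $\sum_n|Z_{t,p}^n|\le\tau$ for all $t,p$.
\item[(b)] $D(p)=N\upsilon\sqrt p$, if $\E[(Z_{t,p}^n)^2]\le\upsilon^2p$ for all $n,t,p$.
\item[(c)] $D(p)=\sqrt{p/S}$, if each round independently gives weight $1/S$ to $S$ uniformly sampled clients.
\item[(d)] $D(p)=\big(4p+4p\sum_{k<p}\psi(k)\big)^{1/2}$, for every pattern.
\end{enumerate}
\end{proposition}

\textbf{\textit{Balanced counts.}} Part (a) covers every schedule that keeps the cumulative weights close to uniform. The schedule need not have a period, and no window has to be exactly balanced. Corollary~\ref{cor:power} gives $\cO(\tau\log^2T/T)$, against $(\tau/T)^{2/3}$ from \eqref{eq:old}. One client can be absent for $N\tau/2$ rounds under such a schedule, so a bound in terms of $\tau_{\max}$ gives only $N\tau/T$ on this class.

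\textbf{\textit{Independent and mixing participation.}} Part (b) holds for unbiased weights with summable covariances. This includes the independent and strongly mixing cases of \cite{wangji}. Their participation error drops from order $T^{-1/2}$ to order $T^{-2/3}$, and their upper limit on $I$ is no longer needed.

Part (d) removes the dependence on $N$. Let $\bq_t$ be a function of the state of a Markov chain, with stationary mean $\mathbf 1/N$. Suppose that after $k$ steps from any state, the chain is within total variation distance $2^{-\lfloor k/\tau\rfloor}$ of stationarity, where $\tau$ is a positive integer. Then $\psi(k)\le2\cdot2^{-\lfloor k/\tau\rfloor}$, so $D(p)=\sqrt{20\tau p}$ is valid. The participation error is
\[
\cO\big((\tau dH\cF/T)^{2/3}+\tau d^2/T\big).
\]

\textbf{\textit{Long memory.}} If $\psi(k)=\cO((k+1)^{-\alpha})$ with $0<\alpha<1$, part (d) gives $h=1-\alpha/2$. The error is then $\cO(T^{-2\alpha/(2+\alpha)})$, against $T^{-\alpha/(1+\alpha)}$ from \eqref{eq:old}.

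As an example, let uniformly drawn cohorts replace one another at the times of a stationary renewal process, with session lengths satisfying $\Pr(\text{length}>k)=\cO(k^{-1-\alpha})$. Then $\psi(k)$ is at most twice the probability that one session covers both rounds $t-1$ and $t+k$. This probability is $\cO((k+1)^{-\alpha})$.

\subsection{Optimality}

Call a positive nondecreasing function $D$ a \emph{profile} if $D(p)/p$ is nonincreasing and $D(1)\le2$. Nothing is lost by this restriction. The smallest discrepancy bound $D_0$ of a pattern is subadditive, by the triangle inequality. Unless it vanishes, $p\sup_{p'\ge p}D_0(p')/p'$ is therefore a profile between $D_0$ and $2D_0$. For a profile $D$, define
\[
\cR:=\min_{1\le P\le T}\bigg\{\frac{H\cF D(P)}{T}+\frac{d^2D^2(P)}{P^2}\bigg\}.
\]

The lower bound concerns \emph{$\bar I$-query algorithms}. In each round, such an algorithm makes at most $\bar I$ adaptive queries. A query returns the exact value and gradient of $F_n$ at any chosen point, for any chosen client with $q_t^n>0$. The algorithm may be randomized, knows the schedule and all constants, remembers all answers, and may output any point.

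\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $D$ be a profile, let $0<H\le2L$ and $d,\cF>0$, and let $T\ge H\cF/(d^2D(1))$. For every finite $\bar I$, there exist $N$, $m$, and a deterministic schedule with discrepancy bound $D$, such that every $\bar I$-query algorithm has
\[
\E\norm{\nabla f(\hat\x)}^2\ge c\min\{L\cF,\cR\}
\]
on some instance that satisfies Assumptions~\ref{as:L}--\ref{as:d} with $\sigma=0$ and $f(\x_0)-\inf f\le\cF$.
\end{theorem}

For smaller $T$, the choice $P=1$ shows $\cR\le8L\cF/T$, so the participation terms are dominated by the gradient descent term. The theorem holds for any prescribed $\rho>0$, because each client can be split into identical copies that share its weight.

To compare with \eqref{eq:new}, note that replacing $P>T/16$ by $\lfloor T/16\rfloor$ does not increase $D(P)$, and increases $D(P)/P$ by a factor of at most $32$. By \eqref{eq:deltaD} and \eqref{eq:Dbarbounds}, the participation terms of \eqref{eq:new} can thus be made $\cO(\cR\log^2T)$ for every profile. They can be made $\cO(\cR)$ when the profile grows polynomially. The cap $L\cF$ is attained by returning $\x_0$. In particular, the exponent $(2-2h)/(2-h)$ is optimal for every $h\in[0,1)$.

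The proof rests on one family of schedules. For integers $N\ge2$ and $W\ge1$, the schedule $\mathcal S(N,W)$ divides time into phases $r=1,2,\dots$ of $W$ rounds each. Clients $1$ and $2$ have weights $(2/N,0)$ in odd phases and $(0,2/N)$ in even phases. All other clients always have weight $1/N$. This schedule satisfies
\begin{equation}\label{eq:sched}
\textstyle\sum_n|Z_{t,p}^n|\le2\min\{p,W\}/N .
\end{equation}

\begin{proposition}\label{prop:chain}
Let $W\le T$, $0<H\le2L$, and $d,\cF>0$. Under $\mathcal S(N,W)$, in a large enough dimension, every $\bar I$-query algorithm has
\[
\E\norm{\nabla f(\hat\x)}^2\ge c_0\min\bigg\{\frac{d^2}{N^2},\frac{H\cF W}{NT}\bigg\}
\]
on some instance satisfying the same conditions as in Theorem~\ref{thm:lower}. The constant $c_0>0$ is universal.
\end{proposition}

\section{Discussions and Insights}

\textbf{Linear Speedup.} With $S$ equally weighted clients per round, the first term of \eqref{eq:new} is $\sigma\sqrt{L\cF/(SIT)}$. This is the lower bound for $SIT$ stochastic gradient calls \cite{arjevani}. For $\sigma>0$ and large $T$, it dominates the other terms whenever $h<2/3$. In \eqref{eq:old}, it dominates only for $h<1/2$.

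\textbf{Why a Second Quantity Is Needed.} The schedule $\mathcal S(2,W)$ has $\delta(P)=0$ for $P=2W$. With $H=2L$ and large $d$, Proposition~\ref{prop:chain} forces an error of order $L\cF P/T$. So \eqref{eq:old} cannot be improved in terms of $P$ and $\delta(P)$ alone.

For larger $N$, the same family separates our bound from earlier ones. The schedule $\mathcal S(N,W)$ is exactly balanced over $P=2W$ rounds, and the bounds of \cite{wangji,crawshaw,fedsum} all contain $L\cF W/T$. By \eqref{eq:sched}, $\Db(2W)=\cO(W/N)$. Corollary~\ref{cor:main} therefore gives $L\cF/T+H\cF W/(NT)$ in place of that term, even for $d=\infty$.

\textbf{Windows for an Unknown Pattern.} The windows in Corollary~\ref{cor:main} depend on $D$ and $P$. At a logarithmic cost, the step length can be left as the only parameter that depends on the pattern.

\begin{proposition}\label{prop:universal}
Let $T\ge16$. There is a choice of $J,b_0,\dots,b_J,C$ that does not depend on $D$, $H$, or $d$ and has the following property. For every profile $D$ that is a discrepancy bound, some $\lambda$ gives
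\[
\E\norm{\nabla f(\hat\x)}^2\le\cO\bigg(\Big(\sigma\rho\sqrt{\tfrac{L\cF}{IT}}+\tfrac{L\cF}{T}+\cR\Big)\log^2T\bigg).
\]
\end{proposition}

\textbf{Limitations.} The lower bound is a worst case over the patterns with a given profile, and a particular pattern can be easier. For example, client memory helps when $N$ is small and all clients return often. A gap of $\log^2T$ remains for slowly growing profiles. We do not claim that the term $L\cF/T$ is optimal when local steps are allowed. Finally, Algorithm~1 sends two models per round instead of one, and we have not evaluated it experimentally.

\section{Conclusion}

The cost of arbitrary participation depends on the imbalance that accumulates within a window, which can be much smaller than the length of that window. Nested window averaging achieves this cost with stateless clients, and no first-order method improves its participation terms by more than logarithmic factors in the worst case. It remains open to close the logarithmic gap and to combine the method with local steps.

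\appendix

\section{Additional Related Works}\label{app:related}

Gradient differences with normalized steps come from SPIDER \cite{spider}. Nested reference points are due to Zhou, Xu, and Gu \cite{snvrg}, and binary-tree estimators were used in private optimization \cite{asi,arora}. Those works sample their data at random. Our contribution on the algorithmic side is to show that the tree needs only a discrepancy bound, and to find the allocation of rounds that gives \eqref{eq:Dbar}.

The lower bound uses the chain function and soft projection of Carmon et al.\ \cite{carmon}, a smooth gate adapted from Arjevani et al.\ \cite{arjevani}, and random rotations as in \cite{woodworth}. Giving odd and even links to different machines is a standard device \cite{arjshamir,woodworth}. We tie the weight and the waiting time of those machines to the discrepancy profile.

For SGD with Markovian data, see \cite{dorfman,even}. Long-range dependent noise in stochastic approximation is studied in \cite{chandak}.

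\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

For a random vector $X$, write $\norm{X}_{\rm rms}:=(\E\norm X^2)^{1/2}$. This is a norm. Let $\be_k:=\bv_k-\nabla f(\x_k)$ be the estimation error at step $k$.

The rounds used by each step are fixed in advance. Hence $\x_0,\dots,\x_k$ are predictable at the first round used by step $k$, and at all later rounds. Also, $1/I'\le3/I$ for every $I\ge1$.

\subsection{Lemmas}

\begin{lemma}\label{lem:error}
Under the conditions of Theorem~\ref{thm:main}, $\norm{\be_k}_{\rm rms}\le\mathcal E$ for every $k<K$.
\end{lemma}

\begin{proof}
First let step $k$ have level $j<J$ and start in round $t$. Put
\[
\Delta_n:=\nabla F_n(\x_k)-\nabla F_n(\x_{k'}),\qquad\textstyle\bar\Delta:=\frac1N\sum_n\Delta_n .
\]
Since $\sum_nq_s^n=1$ and $\sum_n(\Delta_n-\bar\Delta)=0$, the update gives
\[
\be_k-\be_{k'}=\frac1{b_j}\sum_nZ_{t,b_j}^n(\Delta_n-\bar\Delta)+\boldsymbol\xi_k,
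\]
where $\boldsymbol\xi_k$ is the weighted average of the gradient noise in this window.

Every step has length at most $\lambda$, so $\norm{\x_k-\x_{k'}}\le\lambda2^j$. Assumptions~\ref{as:L} and \ref{as:d} give
\[
\Vert\Delta_n-\bar\Delta\Vert\le\min\{H\lambda2^j,2d\}=:\omega_j .
\]
The vectors $\Delta_n-\bar\Delta$ are predictable at round $t$. By \eqref{eq:D}, the first term has rms norm at most $\omega_jD(b_j)/b_j$.

Now condition on $\cQ$ and on the seeds used before round $t$. The query points are then fixed, and the new noise terms are independent and centered. Therefore
\[
\E\norm{\boldsymbol\xi_k}^2\le\frac1{b_j^2}\cdot b_j\rho^2\cdot\frac{2\sigma^2}{I'}\le\frac{6\sigma^2\rho^2}{Ib_j}.
\]
Together these bounds give
\begin{equation}\label{eq:increment}
\norm{\be_k-\be_{k'}}_{\rm rms}\le\omega_j\frac{D(b_j)}{b_j}+\sigma\rho\sqrt{\frac6{Ib_j}} .
\end{equation}

Next let step $k$ have level $J$. Its window consists of $b_J/P$ blocks of $P$ rounds, each starting at a multiple of $P$. Applying \eqref{eq:delta} to each block, and bounding the noise as above, gives
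\[
\norm{\be_k}_{\rm rms}\le\delta(P)+\sigma\rho\sqrt{6/(Ib_J)} .
\]

Finally, the map $k\mapsto k'$ deletes the lowest nonzero binary digit of $k$. Iterating it visits strictly increasing levels and ends at a step of level $J$. Summing \eqref{eq:increment} along this path proves the lemma.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $A:=\frac1K\sum_{k<K}\norm{\be_k}^2$ and $B:=\frac{\cF}{\lambda K}+\frac{L\lambda}2$. On every sample path,
\[
\textstyle\frac1K\sum_{k<K}\norm{\bv_k}\le B+\sqrt A .
\]
\end{lemma}

\begin{proof}
If $\bv_k\ne0$, then $\langle\nabla f(\x_k),\bv_k\rangle/\norm{\bv_k}\ge\norm{\bv_k}-\norm{\be_k}$. Smoothness of $f$ gives
\[
f(\x_{k+1})\le f(\x_k)-\lambda\norm{\bv_k}+\lambda\norm{\be_k}+L\lambda^2/2 .
\]
This also holds when $\bv_k=0$. Sum over $k$, divide by $\lambda K$, and use $\frac1K\sum_k\norm{\be_k}\le\sqrt A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

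By the choice of $\hat k$, we have $\norm{\bv_{\hat k}}^2\le\norm{\bv_{k_1}}\norm{\bv_{k_2}}$. Hence
\[
\norm{\nabla f(\hat\x)}^2\le2\norm{\bv_{k_1}}\norm{\bv_{k_2}}+2\norm{\be_{k_1}}^2+2\norm{\be_{k_2}}^2 .
\]
Average over the independent indices $k_1,k_2$. By Lemma~\ref{lem:descent}, the result is at most
\[
2(B+\sqrt A)^2+4A\le4B^2+8A .
\]
Lemma~\ref{lem:error} gives $\E A\le\mathcal E^2$. Thus $\E\norm{\nabla f(\hat\x)}^2\le4B^2+8\mathcal E^2\le(2B+3\mathcal E)^2$. \qed

\subsection{Proofs of Corollaries~\ref{cor:main} and \ref{cor:power} and Proposition~\ref{prop:universal}}\label{app:cor}

Let $b$ be the smallest power of two with $b\ge\max\{1,\sigma\rho\sqrt{T/(IL\cF)}\}$. Then
\begin{equation}\label{eq:b}
\frac{L\cF b}{T}+\frac{\sigma^2\rho^2}{Ib}\le\frac{2L\cF}{T}+3\sigma\rho\sqrt{\frac{L\cF}{IT}} .
\end{equation}
If $b>T/16$, return $\x_0$, which is Algorithm~1 with $J=0$ and $b_0=C=T$. Since $\norm{\nabla f(\x_0)}^2\le2L\cF\le32L\cF b/T$, both Corollary~\ref{cor:main} and Proposition~\ref{prop:universal} then follow from \eqref{eq:b}. From now on assume $b\le T/16$.

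\begin{proof}[Proof of Corollary~\ref{cor:main}]
\emph{Windows.} Let $J\ge0$ be the smallest integer with $M:=b2^J\ge P$. Then $M\le\max\{b,2P\}\le T/8$. Write $\Db:=\Db(P)$ and read $0/0$ as $0$. Set $b_J:=P\lceil b/P\rceil$, and for $j<J$ set
\[
w_j:=\max\Big\{2^{-j/2},\sqrt{D(b2^j)/\Db}\Big\},\qquad b_j:=\lceil b2^jw_j\rceil .
\]
The numbers $b2^j$ with $j<J$ are distinct powers of two below $P$. Hence $\sum_{j<J}\sqrt{D(b2^j)}\le\sqrt{\Db}$. It follows that $w_j\le1$ and $\sum_{j<J}w_j\le5$. It also follows that
\[
b2^{j/2}\le b2^jw_j\le b_j\le\min\{b2^j,\,2b2^jw_j\}\quad(j<J),\qquad b\le b_J\le2M .
\]

\emph{Number of steps.} A cycle needs
\[
\textstyle b_J+\sum_{j<J}2^{J-1-j}b_j\le2M+M\sum_{j<J}w_j\le7M
\]
rounds. Let $C$ be this number rounded up to a multiple of $P$. Then $C\le8M\le T$, and so $K\ge2^JT/(2C)\ge T/(16b)$.

\emph{Error.} Since $D$ is nondecreasing,
\[
\sum_{j<J}H\lambda2^j\frac{D(b_j)}{b_j}\le\frac{H\lambda}{b}\sum_{j<J}\frac{D(b2^j)}{w_j}\le\frac{H\lambda}{b}\sqrt{\Db}\sum_{j<J}\sqrt{D(b2^j)}\le\frac{H\lambda\Db}{b}.
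\]
The noise sum in $\mathcal E$ is at most
\[
\sigma\rho\sqrt{\frac{6}{Ib}}\Big(1+\sum_{j\ge0}2^{-j/4}\Big)\le\frac{18\sigma\rho}{\sqrt{Ib}} .
\]

\emph{Step length.} Put $\Lambda:=Lb+H\Db$ and $\lambda:=b\sqrt{\cF/(T\Lambda)}$. Each of $\cF b/(\lambda T)$, $L\lambda$, and $H\lambda\Db/b$ is at most $\sqrt{\cF\Lambda/T}$. Theorem~\ref{thm:main} gives
\[
\big(\E\norm{\nabla f(\hat\x)}^2\big)^{1/2}\le36\sqrt{\frac{\cF\Lambda}{T}}+3\delta(P)+\frac{54\sigma\rho}{\sqrt{Ib}} .
\]
Squaring and applying \eqref{eq:b} yields \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Use \eqref{eq:deltaD}. For $h=0$, take $P=\lfloor T/16\rfloor$ and note that $\Db(P)=\kappa\lceil\log_2P\rceil^2$.

For $h>0$, let $P_*:=(d^2\kappa T/(H\cF))^{1/(2-h)}$ and $P:=\min\{\lceil P_*\rceil,\lfloor T/16\rfloor\}$. Every power of two below $P$ is below $P_*$, so $\Db(P)\le(1-2^{-h/2})^{-2}\kappa P_*^h$. Moreover,
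\[
\delta^2(P)\le d^2\kappa^2\big(P_*^{2h-2}+(T/32)^{2h-2}\big).
\]
Both $H\cF\kappa P_*^h/T$ and $d^2\kappa^2P_*^{2h-2}$ equal the first term in the statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Let $J$ be the largest integer with $(J+3)b2^J\le2T$, and put $M:=b2^J$. Set $b_j:=b2^j$ for $0\le j\le J$, and $C:=(1+\lceil J/2\rceil)M\le T$. A cycle needs $(1+J/2)M\le C$ rounds. With $\Gamma:=4+\log_2T\ge J+4$, maximality of $J$ gives $M>T/\Gamma$. Hence $K\ge T/(b\Gamma)$.

Let $P\le T$ attain $\cR$. Apply Theorem~\ref{thm:main} with $M$ as the block length and with the bias bound
\[
dD(M)/M\le\Gamma dD(P)/P .
\]
In the first sum of $\mathcal E$, the term of level $j$ is at most $H\lambda D(P)/b$ if $b_j\le P$, and at most $2dD(P)/P$ otherwise. Therefore
\[
\mathcal E\le\Gamma\bigg(\frac{H\lambda D(P)}{b}+\frac{3dD(P)}{P}\bigg)+\frac{18\sigma\rho}{\sqrt{Ib}} .
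\]
Take $\lambda:=b\sqrt{\cF/(T\Lambda)}$ with $\Lambda:=Lb+HD(P)$. The bound of Theorem~\ref{thm:main} becomes
\[
\cO\Big(\Gamma\sqrt{\cF\Lambda/T}+\Gamma dD(P)/P+\sigma\rho/\sqrt{Ib}\Big).
\]
Squaring and applying \eqref{eq:b} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:patterns}}

Parts (a) and (b) follow from
\[
\textstyle\big\Vert\sum_nZ_{t,p}^n\z_n\big\Vert^2\le\big(\sum_n|Z_{t,p}^n|\big)^2\le N\sum_n(Z_{t,p}^n)^2 .
\]

For the other parts, condition on the auxiliary randomness, which is independent of $\cQ$. Put $X_s:=\sum_n(q_s^n-\frac1N)\z_n$ for $t\le s<t+p$. Then $\norm{X_s}\le2$ and $\sum_sX_s=\sum_nZ_{t,p}^n\z_n$.

In (c), the $X_s$ are martingale differences. Each is the error of a mean of $S$ samples from vectors of norm at most one, so $\E\norm{X_s}^2\le1/S$. Summing over $s$ proves the claim.

In (d), for $s<s'$ we have
\[
\E\langle X_s,X_{s'}\rangle=\E\big\langle X_s,\E[X_{s'}\mid\bq_0,\dots,\bq_s]\big\rangle\le2\psi(s'-s-1).
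\]
Expanding the square gives $\E\norm{\sum_sX_s}^2\le4p+4p\sum_{k<p}\psi(k)$. \qed

\subsection{Proof of Proposition~\ref{prop:chain}}

In this subsection, $K:=\lceil T/W\rceil+1\le3T/W$ is the length of a chain. There are $K-1$ phases. All constants hidden in $\cO(\cdot)$ are universal.

\textbf{Step 1: The chain.} Define
\[
\Psi(t):=\begin{cases}0,&t\le1/2,\\ \exp\big(1-(2t-1)^{-2}\big),&t>1/2,\end{cases}\qquad\Phi(t):=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds .
\]
For $\y\in\R^K$, with the convention $y_0:=1$, set
\[
\phi_i(\y):=\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i),\qquad G:=\sum_{i=1}^K\phi_i .
\]
This is the function of Carmon et al.\ \cite[Section~4]{carmon}, who prove the following facts.
\begin{enumerate}
\item[(G1)] $G(0)-\inf G\le12K$, $\norm{\nabla G}\le23\sqrt K$, and $\Vert\nabla^2G\Vert=\cO(1)$.
\item[(G2)] If $|y_K|<1$, then some $j$ satisfies $|y_j|<1$ and $|\partial_jG(\y)|>1$.
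\end{enumerate}
Each link $\phi_i$ is smooth, and its value, gradient, and Hessian are $\cO(1)$. It vanishes when $|y_{i-1}|\le1/2$.

\textbf{Step 2: Distributing the links.} Fix smooth functions $\chi,\zeta:\R\to[0,1]$ such that
\[
\chi(t)=0\ \text{ for }|t|\le\tfrac14,\qquad\chi(t)=1\ \text{ for }|t|\ge\tfrac12,\qquad\zeta(0)=1,\qquad\zeta(s)=0\ \text{ for }s\ge\tfrac12 .
\]
Put $V_i(\y):=\sum_{j\ge i}\chi(y_j)^2$ and $\Theta_i:=\zeta(V_i)$. We have $\norm{\nabla V_i}^2\le4\sup|\chi'|^2\,V_i$, and $\nabla^2V_i$ is diagonal with bounded entries. The derivatives of $\Theta_i$ vanish where $V_i>1/2$. Thus $\Theta_i$ has gradient and Hessian of norm $\cO(1)$. Define
\[
G_{\rm odd}:=\sum_{i\text{ odd}}\phi_i\Theta_i,\qquad G_{\rm even}:=\sum_{i\text{ even}}\phi_i\Theta_i,\qquad G_{\rm c}:=\sum_i\phi_i(1-\Theta_i).
\]

Given $\y$, let $i_*-1$ be the largest $j\in\{0,\dots,K\}$ with $|y_j|\ge1/2$. For $i<i_*$ we have $V_i(\y)\ge1$, so $\Theta_i$ vanishes near $\y$. For $i>i_*$ we have $|y_{i-1}|<1/2$, so $\phi_i$ vanishes near $\y$. At most one product $\phi_i\Theta_i$ is therefore nonzero near $\y$. It follows that $G_{\rm odd}$ and $G_{\rm even}$ have gradient and Hessian of norm $\cO(1)$.

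Assign to the clients
\[
G_1:=G_{\rm c}+NG_{\rm odd},\qquad G_2:=G_{\rm c}+NG_{\rm even},\qquad G_n:=G_{\rm c}\quad(n\ge3).
\]
Their average is $G=G_{\rm c}+G_{\rm odd}+G_{\rm even}$. Both $\norm{\nabla G_n-\nabla G}$ and $\Vert\nabla^2G_n\Vert$ are $\cO(N)$.

Let $\Omega_r:=\{\y:|y_j|<1/4\text{ for all }j>r\}$, which is an open set. We claim that
\begin{equation}\label{eq:trunc}
G_n(\y)=G_n(y_1,\dots,y_r,0,\dots,0)\quad\text{on }\Omega_r,\text{ if client $n$ is present in phase }r .
\end{equation}
On $\Omega_r$, all terms with $i\le r$ depend only on $y_1,\dots,y_r$. For $i>r$ we have $\Theta_i=1$, so these terms of $G_{\rm c}$ vanish. The extra links held by a present client have the parity of $r$. Any such link with $i>r$ has $i\ge r+2$, and it vanishes because $|y_{i-1}|<1/4$. This proves \eqref{eq:trunc}.

\textbf{Step 3: Rotation and projection.} Let $U\in\R^{m\times K}$ have orthonormal columns $\bu_1,\dots,\bu_K$. Put $R:=230\sqrt K$, and for $\z\in\R^m$ define
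\[
s:=(1+\norm\z^2/R^2)^{-1/2},\qquad\pi(\z):=s\z .
\]
Then $\norm\pi<R$. The Jacobian of $\pi$ is $s(\mathrm{Id}-\pi\pi^\top/R^2)$. It has norm at most $s$ and is $\cO(1/R)$-Lipschitz. Define
\[
\widehat G_n(\z):=G_n(U^\top\pi(\z))+\norm\z^2/10,\qquad\textstyle\widehat G:=\frac1N\sum_n\widehat G_n .
\]
We have $\norm{\nabla G_n}\le R/10+\cO(N)$. By the chain rule, there is a universal $c_1$ such that $\nabla\widehat G_n$ is $c_1N$-Lipschitz and $\Vert\nabla\widehat G_n-\nabla\widehat G\Vert\le c_1N$. By (G1), $\widehat G(0)-\inf\widehat G\le12K$.

Write $\y:=U^\top\pi(\z)$. We claim that
\begin{equation}\label{eq:large}
|y_K|<1\quad\Longrightarrow\quad\Vert\nabla\widehat G(\z)\Vert>1/2 .
\end{equation}
If $\norm\z>R/2$, then $s\le2/\sqrt5$, and
\[
\Vert\nabla\widehat G(\z)\Vert\ge\frac{\norm\z}{5}-\frac{sR}{10}\ge\Big(1-\frac2{\sqrt5}\Big)\frac R{10}>\frac12 .
\]
If $\norm\z\le R/2$, then $s\ge2/\sqrt5$ and $\norm\pi\le R/2$. With $j$ from (G2),
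\[
\langle\bu_j,\nabla\widehat G(\z)\rangle=s\,\partial_jG(\y)-s\,y_j\frac{\langle\pi,U\nabla G(\y)\rangle}{R^2}+\frac{y_j}{5s}.
\]
The absolute value of this expression is at least $s(1-\frac1{20})-\frac1{5s}>\frac12$. This proves \eqref{eq:large}.

\textbf{Step 4: Scaling.} Let $\x_0:=0$ and $F_n(\x):=\epsilon\ell\,\widehat G_n(\x/\ell)$, where
\[
\epsilon^2:=\min\bigg\{\frac{d^2}{c_1^2N^2},\frac{H\cF}{24c_1KN}\bigg\},\qquad\ell:=\frac{2c_1N\epsilon}{H}.
\]
Each $\nabla F_n$ is Lipschitz with constant $H/2\le L$, so each $\nabla F_n-\nabla f$ is $H$-Lipschitz. The gradient divergence is at most $c_1N\epsilon\le d$. The initial gap is at most $12K\epsilon\ell\le\cF$. The instance is therefore admissible.

\textbf{Step 5: Each phase reveals at most one direction.} Draw $U$ uniformly at random. By adding dummy queries, assume that the algorithm makes exactly $\bar I$ queries per round. Consider a surrogate run with the same seed, in which the queries of phase $r$ are answered with $G_n(y_1,\dots,y_r,0,\dots,0)$ in place of $G_n(\y)$.

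In the surrogate run, each query point $\x$ of phase $r$ is a function of the seed and of $\bu_1,\dots,\bu_r$. The same is true of the output, with $r=K-1$. Given these variables, each $\bu_j$ with $j>r$ is uniform on the unit sphere of a subspace of dimension $m-r$. Markov's inequality for the square gives
\[
\Pr\big(|\langle\bu_j,\pi(\x/\ell)\rangle|\ge\tfrac14\big)\le\frac{16R^2}{m-K}.
\]
Take $m\ge K+32R^2K(T\bar I+1)$. By a union bound, with probability at least $1/2$, every surrogate query of phase $r$ has $U^\top\pi(\x/\ell)\in\Omega_r$, and the surrogate output has $|y_K|<1/4$.

On this event, \eqref{eq:trunc} and the openness of $\Omega_r$ show that the true values and gradients equal the surrogate ones at all these queries. By induction over the queries, the two runs coincide. Then \eqref{eq:large} gives $\norm{\nabla f(\hat\x)}>\epsilon/2$.

Thus $\E\norm{\nabla f(\hat\x)}^2\ge\epsilon^2/8$ on average over $U$, and hence for some fixed $U$. Since $K\le3T/W$, the proposition follows. \qed

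\subsection{Proof of Theorem~\ref{thm:lower}}

Put $a_1(P):=H\cF D(P)/T$ and $a_2(P):=d^2D^2(P)/P^2$. The condition on $T$ says that $a_1(1)\le a_2(1)$. Let $W$ be the largest integer in $[1,T]$ with $a_1(W)\le a_2(W)$, and let $N:=\lceil4W/D(W)\rceil$. Since $D(W)\le2W$, we have $2\le N\le8W/D(W)$.

Use the schedule $\mathcal S(N,W)$. Because $D$ is a profile, \eqref{eq:sched} gives
\[
\sum_n|Z_{t,p}^n|\le\min\{p,W\}\frac{D(W)}{W}\le D(p).
\]
So $D$ is a discrepancy bound for this schedule.

\emph{Case $W<T$.} Here $a_2(W+1)<a_1(W+1)\le2a_1(W)$, and so $\cR\le4a_1(W)$. Proposition~\ref{prop:chain} gives an error of at least
\[
c_0\min\bigg\{\frac{a_2(W)}{64},\frac{a_1(W)}{8}\bigg\}\ge\frac{c_0\,a_1(W)}{64}\ge\frac{c_0\cR}{256}.
\]

\emph{Case $W=T$.} Here $\cR\le2a_2(T)$, and client $2$ never participates. Take $m=1$, $x_0=0$, and $\epsilon^2:=\min\{2L\cF,d^2/N^2\}$. For a uniformly random sign $\theta$, let
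\[
F_2(x):=Lx^2/2+\theta N\epsilon x,\qquad F_n(x):=Lx^2/2\quad(n\ne2).
\]
Then $f(x)=Lx^2/2+\theta\epsilon x$. The initial gap is $\epsilon^2/(2L)\le\cF$, the divergence is at most $N\epsilon\le d$, and each $F_n-f$ is linear. The instance is therefore admissible. The output is independent of $\theta$, so
\[
\E|f'(\hat x)|^2=L^2\,\E\hat x^2+\epsilon^2\ge\min\{2L\cF,\ \cR/128\}.
\]
One of the two signs attains this bound. \qed

\end{document}
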